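# A Sharp Scaling Law for Maximum Likelihood Training on Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood weighting turns denoising score matching into a bound on the negative log-likelihood, and diffusion models are compared by the value of this bound in bits per dimension. We ask how close to the entropy of the data this value can be brought with $n$ samples in dimension $D$, when $n$ is far below $e^D$ and no parametric model is assumed. We answer this for arbitrary log-concave data. The minimax excess is $D^{1+o(1)}/\log n$ nats, uniformly for $\mathrm{poly}(D)\le n\le e^{cD}$, and the same law governs estimation of the entropy. Thus $\exp(D^\alpha)$ samples give KL divergence $D^{1-\alpha+o(1)}$, and no method does better. The rate is attained by likelihood-weighted training over a finite family of score models, although not in a computationally efficient way. The main tool is a dimension-free bound on every Schatten moment, per dimension, of the Jacobian of the Brenier map from a Gaussian to an isotropic log-concave distribution.

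## 1 Introduction

Song, Durkan, Murray and Ermon [1] showed that one weighting of the score matching losses bounds the negative log-likelihood of a diffusion model. They identified the score models for which the bound is exact, and proposed estimating the entropy of the data from a trained score model. Their figure of merit is bits per dimension.

These results identify the objective, but they do not say how good a likelihood can be reached from finite data. The expected negative log-likelihood of a model is the entropy plus a KL divergence. The question is therefore how quickly the KL divergence *per dimension* can fall as the dataset grows.

Log-concave distributions are a natural class on which to ask this. The class is nonparametric and affine invariant. It assumes no smoothness, sparsity or independence, and it allows both hard boundaries and exponential tails. Its classical minimax rate in squared Hellinger distance is $n^{-2/(D+1)}$, up to logarithms and constants depending on $D$ [3, 4]. This is uninformative unless $n$ is exponential in $D$. Below that threshold, the best published guarantee that we know comes from fitting a Gaussian, which loses a constant per dimension by the slicing theorem [6, 7].

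We determine the rate in this whole range, up to a factor $D^{o(1)}$: **the optimal excess per dimension is $1/\log n$.** Our upper bound also has a dimension-free form. An excess of $\varepsilon$ per dimension is reached with $D^{\varepsilon^{-1-o(1)}}$ samples, where the $o(1)$ depends only on $\varepsilon$.

The proof rests on two structural results. The first extends Caffarelli's contraction theorem, in an averaged form, to targets with no strong convexity. The second uses it to place a polynomial image of a Gaussian between the data $X$ and the dilation $(1+\varepsilon)X$ in convex order. Negative log-likelihoods of log-concave models are convex, and the dilation costs only $\varepsilon$ nats per dimension. So the polynomial contains all the information needed to choose a good model.

## 2 Score-based diffusion models

### 2.1 Likelihood weighting

Let $p$ be a density on $\mathbb R^D$ with differential entropy $\mathcal H(p)$, measured in nats. We use the forward SDE $dx=-x\,dt+\sqrt2\,dw$ on $[0,T]$, with transition density $p_{0t}$. A score model $s$ and a prior $\pi$ define a density $p^{\rm SDE}$ through the reverse SDE, and a density $p^{\rm ODE}$ through the probability flow ODE. Theorem 3 of [1] bounds $-\log p^{\rm SDE}(x)$ by

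$$
\mathcal L^{\rm DSM}(x)=-\mathbb E\log\pi(x_T)+\int_0^T\mathbb E\Big[|s(x_t,t)-\nabla\log p_{0t}(x_t\mid x)|^2-|\nabla\log p_{0t}(x_t\mid x)|^2+D\Big]dt,
$$

where the process starts at $x_0=x$. Likelihood-weighted training minimizes the sample average of $\mathcal L^{\rm DSM}$.

### 2.2 Score models for which the bound is exact

Let $e^{-U}$ be a density, with $U$ convex and $\nabla^2U$ bounded. Let $e^{-U_t}$ be its evolution under the forward SDE. Take $s=-\nabla U_t$ and $\pi=e^{-U_T}$. Theorem 2 of [1] gives $p^{\rm SDE}=p^{\rm ODE}=e^{-U}$.

The bound is then exact at every point (see also [2]). Indeed, the integrand above equals $\mathbb E[|s|^2+2\nabla\cdot s+D]$. By the Fokker–Planck equation this is $-\frac d{dt}\mathbb E\,U_t(x_t)$, so

$$\mathcal L^{\rm DSM}(x)=U(x).\tag{1}$$

We use only score models of this form, and describe each by its potential $U$.

## 3 Excess likelihood per dimension

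Let $\varepsilon^*_{\rm KL}(n,D)$ be the infimum of those $\varepsilon$ for which some estimator $\hat p$, given $n$ independent samples, satisfies
$$\mathbb P\big(D_{\rm KL}(p\,\|\,\hat p)\le\varepsilon D\big)\ge 9/10$$
for every log-concave density $p$ on $\mathbb R^D$. Define $\varepsilon^*_{\mathcal H}(n,D)$ in the same way, with the requirement $|\hat{\mathcal H}-\mathcal H(p)|\le\varepsilon D$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

**Theorem 1.** *Let $D\ge2$ and $D^C\le n\le e^{cD}$, and put $\kappa=\log n/\log D$. Both $\varepsilon^*=\varepsilon^*_{\rm KL}$ and $\varepsilon^*=\varepsilon^*_{\mathcal H}$ satisfy*
$$\frac{c}{\log n}\ \le\ \varepsilon^*(n,D)\ \le\ \frac{\log D}{\log n}\;e^{C\sqrt{\log\kappa}}.$$
*In particular, $\varepsilon^*(n,D)=D^{o(1)}/\log n$ uniformly in this range.*

The upper bound follows from Theorem 4 and the lower bound from Theorem 5.

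## 4 Bounding the excess likelihood

Let $\gamma$ be the standard Gaussian measure and $Z\sim\gamma$. A distribution is *isotropic* if it has mean zero and identity covariance. Call $p=e^{-V}$ *regular* if $V$ is smooth and $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $\alpha,\beta>0$. None of our bounds depends on $\alpha$ or $\beta$. Complete proofs are in Appendix A.

### 4.1 Bounding the Jacobian of the Brenier map

**Theorem 2.** *Let $p$ be regular and isotropic, and let $\nabla\varphi$ be the Brenier map from $\gamma$ to $p$. For every $q\ge1$,*
$$\mathbb E\operatorname{tr}\big[(\nabla^2\varphi(Z))^q\big]\le e^{q(q-1)/2}\,D.$$

Taking $q=\sqrt{2\log D}$ gives $\mathbb E\|\nabla^2\varphi(Z)\|_{\rm op}\le e^{\sqrt{2\log D}}$ for $D\ge2$.

*Sketch of proof.* Differentiating the Monge–Ampère equation twice bounds a weighted square of $\nabla^3\varphi$. This tensor is symmetric, so a rearrangement shows that the weighted square controls the Fisher information of the matrix field $(\nabla^2\varphi)^q$. The matrix logarithmic Sobolev inequality turns this into an entropy bound. The Golden–Thompson inequality then compares the $q$-th moment with the first. ∎

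### 4.2 Placing a polynomial between the data and its dilation

Let $\mathcal U$ be the set of $C^2$ functions with $0\preceq\nabla^2U\preceq I$ and $|\nabla U(0)|\le2\sqrt D$. For random vectors, write
$$X\le_\eta Y\quad\text{if}\quad \mathbb E\,U(X)\le\mathbb E\,U(Y)+\eta D\ \text{ for all }U\in\mathcal U.$$

**Theorem 3.** *Let $X$ be isotropic and log-concave, and let $\varepsilon,\eta\in(0,\frac12]$. There is a polynomial map $G:\mathbb R^D\to\mathbb R^D$ of degree at most $\varepsilon^{-1}e^{C\sqrt{\log(1/\eta)}}$ such that $\mathbb E|G(Z)|^2\le4D$ and*
$$X\le_\eta G(Z)\le_\eta(1+\varepsilon)X.$$

*Sketch of proof.* Smooth the Brenier map with the Ornstein–Uhlenbeck semigroup. Its Hermite coefficients then decay exponentially, but its law moves down in convex order. By Theorem 2, adding a small multiple of $Z$ moves it back above $X$. Theorem 2 also shows that a small Gaussian lies below $X$, so the added term is absorbed by the dilation. ∎

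The weak dependence on $\eta$ is what yields the optimal rate. Near a hard boundary a good potential has curvature polynomial in $1/\varepsilon$, and this costs only a factor $\varepsilon^{-o(1)}$ in the degree.

### 4.3 From polynomials to score models

Set $r=\varepsilon^2$ and $\eta=\varepsilon^5$, and let $k$ be the degree bound of Theorem 3, rounded up. Define
$$\mathcal V=\Big\{U:\ r^2U\in\mathcal U,\ \int e^{-U}=1\Big\}.$$
Let $\mathcal N$ be a minimal $\eta\sqrt D$-net in $L^2(\gamma)$ of the polynomial maps of degree at most $k$ and norm at most $2\sqrt D$. For each $G\in\mathcal N$, fix $U_G\in\mathcal V$ with
$$\mathbb E\,U_G(G(Z))\le\inf_{U\in\mathcal V}\mathbb E\,U(G(Z))+\varepsilon D.\tag{2}$$
This finite family of score models does not depend on the data.

The estimator uses half of the sample to center and whiten the data. It then minimizes the average of $\mathcal L^{\rm DSM}$ over this family on the other half. It returns the selected density $\hat p$ and the minimal training loss $\hat{\mathcal H}$, both converted to the original coordinates.

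**Theorem 4.** *Let $p$ be any log-concave density on $\mathbb R^D$, with $D\ge2$, and let $\varepsilon\in(0,\frac12]$. If*
$$\log n\ge\varepsilon^{-1}e^{C\sqrt{\log(1/\varepsilon)}}\log D,$$
*then with probability at least $9/10$,*
$$D_{\rm KL}(p\,\|\,\hat p)\le C\varepsilon D\qquad\text{and}\qquad|\hat{\mathcal H}-\mathcal H(p)|\le C\varepsilon D.$$

*Sketch of proof.* Take $G$ from Theorem 3. The right inequality there shows that a smoothed and dilated copy of the true potential has small loss on $G(Z)$. By (2), so does $U_G$. The left inequality transfers the loss of $U_G$ back to $X$. Uniform convergence over $\mathcal N$ completes the proof. ∎

For the uniform distribution on a convex body $K$, the number $e^{\hat{\mathcal H}/D}$ estimates $\operatorname{vol}(K)^{1/D}$ within a factor $e^{C\varepsilon}$. So polynomially many random points determine the volume radius to any fixed accuracy, which answers a question in [8].

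### 4.4 Related work

Log-concave density estimation in fixed dimension is studied in [3, 4, 5]. In high dimension, Goyal and Rademacher [9] proved lower bounds for learning a convex body, and Eldan [8] for estimating its volume. Our lower bound uses Eldan's Poisson deletion construction with different parameters. Definition (2) is a constrained form of the log-concave projection of [17].

Polynomial approximation has the Gaussian rate under strongly log-concave measures [21], but only a logarithmic rate under the two-sided exponential [22]. This is why our polynomials act on the Gaussian side.

Caffarelli [10] bounded the Jacobian of the Brenier map for strongly log-concave targets. For general log-concave measures, Klartag and Kolesnikov [13] bounded the variance of its log-eigenvalues. Mikulincer and Shenfeld [14] obtained moment bounds for a different map, defined on Wiener space. The operator and the differentiated Monge–Ampère identity in our proof come from [12, 13]. Related third-derivative identities for moment maps underlie the sharp thin-shell inequality [15]. The matrix logarithmic Sobolev inequality is also known [19]. To our knowledge, combining the two to bound all Schatten moments is new.

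The interpolation in Lemma 2 is modeled on Hargé's proof of convex domination for strongly log-concave measures [16]. Lemma 1 is the Stein–Pisier analyticity argument [20].

## 5 The limits of any training method

**Theorem 5.** *If $D\ge2$ and $D\le n\le e^{cD}$, then $\varepsilon^*_{\rm KL}(n,D)\ge c/\log n$ and $\varepsilon^*_{\mathcal H}(n,D)\ge c/\log n$. The first bound holds even for uniform distributions on convex bodies.*

*Sketch of proof.* Remove random caps from the unit ball. The caps are so small that $n$ samples cannot distinguish the remaining body from its average, which is a radial log-concave density. The two entropies nevertheless differ by order $D/\log n$. ∎

## 6 Conclusion

For log-concave data, the best achievable excess in bits per dimension is $1/\log n$, up to a factor $D^{o(1)}$. Likelihood-weighted training attains this rate over a suitable model family, and its training loss estimates the entropy at the optimal rate.

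**Limitations.** The estimator searches a very large family, and we give no efficient algorithm for it. The two bounds in Theorem 1 differ by a factor of order $\log D\cdot e^{C\sqrt{\log\kappa}}$. They identify the exponent of $\log n$ when $\log n$ grows faster than every power of $\log D$. They do not identify the best power of $D$ at fixed $\varepsilon$. The results make no claim about neural networks or multimodal data.

## A Proofs

**Notations.** We write $P_s$ for the Ornstein–Uhlenbeck semigroup, acting entrywise. It multiplies the Hermite component of degree $j$ by $e^{-js}$, and $\nabla P_s=e^{-s}P_s\nabla$. Functions of $z$ inside an expectation are evaluated at $Z$. We put $\|X\|=(\mathbb E|X|^2)^{1/2}$ for random vectors and $\|F\|_q=(\mathbb E\operatorname{tr}|F|^q)^{1/q}$ for matrix fields. The Brenier map is $S=\nabla\varphi$, and $A=\nabla^2\varphi$.

**Standard facts.**

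(i) If $p$ is regular, then $\varphi$ is smooth and $\beta^{-1/2}I\preceq A\preceq\alpha^{-1/2}I$ [10, 11].

(ii) Every isotropic log-concave law is a $W_2$-limit of regular isotropic laws. To see this, convolve with $N(0,\delta I)$, multiply by $e^{-\delta|x|^2}$, normalize, whiten, and let $\delta\to0$.

(iii) Let $\rho,N$ be positive definite and $K,K'$ symmetric. The map $(\rho,K)\mapsto\frac d{du}\big|_{u=0}\operatorname{tr}[K\log(\rho+uK)]$ is jointly convex [18]. The Golden–Thompson inequality is $\operatorname{tr}e^{K+K'}\le\operatorname{tr}e^Ke^{K'}$. Klein's inequality is $\operatorname{tr}\rho(\log\rho-\log N)\ge\operatorname{tr}\rho-\operatorname{tr}N$.

(iv) If $U\in\mathcal U$ and $\|X\|,\|Y\|\le10\sqrt D$, then $|\mathbb E\,U(X)-\mathbb E\,U(Y)|\le12\sqrt D\,\|X-Y\|$. This follows from $|\nabla U(x)|\le2\sqrt D+|x|$. Also, $U(a\,\cdot)/4\in\mathcal U$ for $0<a\le2$.

### A.1 Proof of Theorem 2

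Put $\rho=A^q$, $M=\mathbb E\rho$ and $m=\operatorname{tr}M$.

**Step 1: third derivatives.** The Monge–Ampère equation is
$$\log\det A=V(S)-|z|^2/2+\text{const}.$$
Define $\mathscr Lf=\operatorname{tr}(A^{-1}\nabla^2f)-\nabla V(S)\cdot\nabla f$. Differentiating the equation once gives $\mathscr Lf=\gamma^{-1}\nabla\cdot(\gamma A^{-1}\nabla f)$, where $\gamma$ also denotes the Gaussian density. So $\mathscr L$ is symmetric with respect to $\gamma$. Differentiating twice gives
$$\mathscr LA=\Gamma+A\,\nabla^2V(S)\,A-I\succeq-I,$$
because $\Gamma_{ab}=\operatorname{tr}(A^{-1}\partial_aA\,A^{-1}\partial_bA)$ is a Gram matrix.

At a given point, use an orthonormal eigenbasis of $A$ with eigenvalues $\lambda_a$. Let $d_{ab}=(\lambda_a^q-\lambda_b^q)/(\lambda_a-\lambda_b)$, extended by continuity. The second-derivative formula for trace functions, applied to $F=\operatorname{tr}A^{q+1}/(q+1)$, gives
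$$\mathscr LF=\operatorname{tr}(A^q\mathscr LA)+\mathscr D\ge\mathscr D-\operatorname{tr}A^q,\qquad \mathscr D:=\sum_{a,b,c}\frac{d_{ab}}{\lambda_c}\varphi_{abc}^2 .$$

Let $\chi_R=\chi(\cdot/R)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to one on the unit ball. By (i), $A^{-1}$ and $F$ are bounded and $\nabla V(S)$ grows at most linearly. So $\mathscr L\chi_R$ is bounded uniformly in $R\ge1$, and it vanishes on $\{|z|<R\}$. Hence $\mathbb E[\chi_R\mathscr LF]=\mathbb E[F\mathscr L\chi_R]\to0$. Fatou's lemma gives
$$\mathbb E\mathscr D\le m.\tag{3}$$
Together with (i), this shows that $\rho\in W^{1,2}(\gamma)$.

**Step 2: Fisher information.** Let $\mathcal I(\rho)=\mathbb E\sum_c\operatorname{tr}(\partial_c\rho\;\partial_c\log\rho)$. The logarithmic mean is at least the harmonic mean, so
$$\mathcal I(\rho)=q\,\mathbb E\sum_{a,b,c}d_{ab}\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}\varphi_{abc}^2\le q\,\mathbb E\sum_{a,b,c}\frac{d_{ab}}2\Big(\frac1{\lambda_a}+\frac1{\lambda_b}\Big)\varphi_{abc}^2 .$$

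Since $\varphi_{abc}$ is symmetric, we may compare this with $\mathscr D$ after symmetrizing the weights. Suppose $\lambda_a\ge\lambda_b\ge\lambda_c$. Convexity of $x^q$ gives $d_{ab}\ge d_{ac}\ge d_{bc}$. By the rearrangement inequality, the sum
$$\frac{d_{ab}}{\lambda_c}+\frac{d_{ac}}{\lambda_b}+\frac{d_{bc}}{\lambda_a}$$
is at least each of
$$\frac{d_{ab}}{\lambda_a}+\frac{d_{ac}}{\lambda_c}+\frac{d_{bc}}{\lambda_b}\qquad\text{and}\qquad\frac{d_{ab}}{\lambda_b}+\frac{d_{ac}}{\lambda_a}+\frac{d_{bc}}{\lambda_c}.$$
The first sum is three times the symmetrized weight of $\mathscr D$. The average of the other two is three times the symmetrized weight in the bound on $\mathcal I(\rho)/q$. With (3), we obtain $\mathcal I(\rho)\le qm$.

**Step 3: entropy.** We have $\frac d{ds}\mathbb E\operatorname{tr}(P_s\rho\log P_s\rho)=-\mathcal I(P_s\rho)$. The joint convexity in (iii) gives $\mathcal I(P_s\rho)\le e^{-2s}\mathcal I(\rho)$. Integrating over $s\ge0$,
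$$\mathcal E:=\mathbb E\operatorname{tr}\rho(\log\rho-\log M)\le\tfrac12\mathcal I(\rho)\le qm/2.\tag{4}$$

**Step 4: comparison with the first moment.** For a unit vector $u$, Gaussian integration by parts and isotropy give $\langle u,\mathbb EA\,u\rangle=\mathbb E\langle S,u\rangle\langle Z,u\rangle\le1$. Let $N=\exp(\log A+(1-1/q)\log M)$. The Golden–Thompson and Hölder inequalities give
$$\mathbb E\operatorname{tr}N\le\operatorname{tr}(M^{1-1/q}\,\mathbb EA)\le m^{1-1/q}D^{1/q}.$$
Also $\log\rho-\log N=(1-1/q)(\log\rho-\log M)$. Apply Klein's inequality to $\rho$ and $mN/\mathbb E\operatorname{tr}N$, and take expectations:
$$\Big(1-\frac1q\Big)\mathcal E\ge m\log\frac m{\mathbb E\operatorname{tr}N}\ge\frac mq\log\frac mD.$$
By (4), $\log(m/D)\le q(q-1)/2$. ∎

### A.2 Proof of Theorem 3

**Lemma 1.** *If $s\ge q\ge2$ and $F$ is a bounded matrix field, then $\|P_sF-\mathbb EF\|_q\le2e^{q-s}\|F\|_q$.*

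*Proof.* For complex $w$ with $\operatorname{Re}w\ge0$, the operator $P_w$ contracts $\|\cdot\|_2$. For real $w\ge0$ it contracts $\|\cdot\|_\infty$. These norms form a complex interpolation scale. Apply Stein's interpolation theorem to $\xi\mapsto P_{\tau e^{i\vartheta\xi}}$ on $0\le\operatorname{Re}\xi\le1$, with $\tau>0$ and $|\vartheta|<\pi/2$. At $\xi=2/q$, it shows that $P_w$ contracts $\|\cdot\|_q$ whenever $|\arg w|<\pi/q$.

This sector contains $\{\operatorname{Re}w\ge q,\ |\operatorname{Im}w|\le\pi\}$. So, as a holomorphic function of $\zeta=e^{-w}$, the field $P_wF-\mathbb EF$ has norm at most $2\|F\|_q$ on the disc $|\zeta|\le e^{-q}$. It vanishes at $\zeta=0$, and the Schwarz lemma gives the claim. ∎

For $\eta\in(0,\frac12]$, set
$$q=4+\sqrt{2\log(1/\eta)},\qquad L=2e^{2q},\qquad\Lambda=\Lambda(\eta)=8e^qL^3 .$$
Both $L$ and $\Lambda$ are at most $e^{C\sqrt{\log(1/\eta)}}$.

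**Lemma 2.** *Let $X=S(Z)$ be regular and isotropic. Then*

*(a) $X\le_{\eta/100}P_tS(Z)+LtZ$ for $0\le t\le1$;*

*(b) $Z/\Lambda\le_{\eta/100}X$.*

*Part (b) holds for every isotropic log-concave $X$.*

*Proof.* By Theorem 2 and $q\ge4$,
$$\theta:=(2/L)^{q-2}\,\mathbb E\operatorname{tr}A^q\le e^{-q^2/2}D\le\eta D/1000 .$$
Let $b(s)\ge0$ be continuous and piecewise $C^1$, with $b(0)=0$. Put
$$Y_s=P_sS(Z)+b(s)Z,\qquad A_s=\nabla P_sS=e^{-s}P_sA.$$
For $U\in\mathcal U$, Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\,U(Y_s)=\mathbb E\operatorname{tr}\big[\nabla^2U(Y_s)\,B_s\big],\qquad B_s=(A_s+bI)(b'I-A_s).\tag{5}$$
The two factors of $B_s$ commute, so $B_s$ is symmetric. Since $0\preceq\nabla^2U\preceq I$, the trace in (5) lies between the sum of the negative eigenvalues of $B_s$ and the sum of its positive eigenvalues.

(a) Take $b(s)=Ls$ for $s\le t$. An eigenvalue $\lambda$ of $A_s$ contributes negatively only if $\lambda>L$. Its contribution then has absolute value
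$$(\lambda+Ls)(\lambda-L)\le\lambda^2\le L^{2-q}\lambda^q.$$
Jensen's inequality gives $\mathbb E\operatorname{tr}A_s^q\le\mathbb E\operatorname{tr}A^q$. So the derivative in (5) is at least $-\theta$. Integrating proves (a).

(b) Let $\Pi$ project onto the eigenvectors of $\mathbb EA$ with eigenvalue below $1/L$, and let $d=\operatorname{tr}\Pi$. For $\lambda\ge0$ we have $\lambda^2\le(L/2)\lambda+(2/L)^{q-2}\lambda^q$. Isotropy and the Gaussian Poincaré inequality therefore give
$$d=\mathbb E|\Pi S|^2\le\mathbb E\operatorname{tr}(\Pi A^2)\le d/2+\theta.$$
Hence $d\le2\theta$.

Define $s_0$ by $e^{s_0}=4e^qL^2$. Let $\nu_s$ count the eigenvalues of $P_sA$ below $1/(2L)$. For $s\ge s_0$, the min–max principle and Lemma 1 give
$$\mathbb E\nu_s\le d+(2L)^q\|P_sA-\mathbb EA\|_q^q\le d+L^{-q}\,\mathbb E\operatorname{tr}A^q\le3\theta .$$

Take $b=0$ on $[0,s_0]$, where (5) is nonpositive. After $s_0$, take $b(s)=(e^{-s_0}-e^{-s})/(2L)$. Then $B_s$ has at most $\nu_s$ positive eigenvalues, each at most $(b+b')b'\le e^{-s}$. Also $Y_s\to Z/\Lambda$ in $L^2$ as $s\to\infty$. Integrating (5) gives $\mathbb E\,U(Z/\Lambda)\le\mathbb E\,U(X)+3\theta$. The general case follows from (ii) and (iv). ∎

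*Proof of Theorem 3.* By (ii) and (iv), it suffices to treat regular $X$ and obtain errors at most $\eta/2$.

Choose $t$ with $Lte^t=\varepsilon/\Lambda$, so that $\varepsilon/(2L\Lambda)\le t\le1$. Let $Y=P_tS(Z)+LtZ$. Then $\|Y\|\le2\sqrt D$, and Lemma 2(a) gives $X\le_{\eta/100}Y$.

The map defining $Y$ is $P_t$ applied to $z\mapsto S(z)+\varepsilon z/\Lambda$. Jensen's inequality and convexity give, for $U\in\mathcal U$,
$$\mathbb E\,U(Y)\le\mathbb E\,U\Big(X+\frac{\varepsilon Z}\Lambda\Big)\le\frac{\mathbb E\,U((1+\varepsilon)X)+\varepsilon\,\mathbb E\,U((1+\varepsilon)Z/\Lambda)}{1+\varepsilon}.$$
Applying Lemma 2(b) to $U((1+\varepsilon)\,\cdot)/4$ shows that $Y\le_{\eta/25}(1+\varepsilon)X$.

Finally, let $G$ be the Hermite truncation of $z\mapsto P_tS(z)+Ltz$ at degree $k=\lceil t^{-1}\log(100/\eta)\rceil$. Then $\|G(Z)\|\le2\sqrt D$ and
$$\|G(Z)-Y\|\le e^{-tk}\sqrt D\le\eta\sqrt D/100.$$
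By (iv), replacing $Y$ by $G(Z)$ adds at most $0.12\eta$ to each error. The degree bound follows from $t^{-1}\le2L\Lambda/\varepsilon$. ∎

### A.3 Proof of Theorem 4

**Lemma 3.** *Let $X$ be isotropic and log-concave, let $W\sim\gamma$ be independent of $X$, and let $0<r\le\frac12$. Write $e^{-V_r}$ for the density of $Y=X+rW$. Then $r^2V_r\in\mathcal U$ and*
$$\mathbb E\,V_r(X)\le\mathcal H(Y)\le\mathcal H(X)+C\sqrt r\,D.$$

*Proof.* The function $V_r$ is convex by Prékopa's theorem, and
$$\nabla^2V_r(y)=r^{-2}I-r^{-4}\operatorname{Cov}(X\mid Y=y)\preceq r^{-2}I.$$
Since $\mathbb E\nabla V_r(Y)=0$, we get $r^2|\nabla V_r(0)|\le\mathbb E|Y|\le2\sqrt D$. So $r^2V_r\in\mathcal U$. Jensen's inequality gives $\mathbb E\,V_r(X)\le\mathbb E\,V_r(Y)=\mathcal H(Y)$.

Let $\Lambda=\Lambda(r^2)$. By convexity, the last inequality and Lemma 2(b),
$$\mathbb E\langle\nabla V_r(Y),W/\Lambda-Y\rangle\le\mathbb E\,V_r(W/\Lambda)-\mathbb E\,V_r(Y)\le D.$$
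Integration by parts gives $\mathbb E\langle\nabla V_r(Y),Y\rangle=D$. De Bruijn's identity now yields
$$\frac d{dr}\mathcal H(X+rW)=r\,\mathbb E\Delta V_r(Y)=\mathbb E\langle\nabla V_r(Y),W\rangle\le2\Lambda(r^2)D\le Cr^{-1/2}D.$$
As $r\to0$, we have $\limsup\mathcal H(X+rW)\le\mathcal H(X)$, by lower semicontinuity of $D_{\rm KL}(\cdot\,\|\,\gamma)$ and convergence of second moments. Integrating from zero proves the claim. ∎

*Proof of Theorem 4.* The Hessian bound and the normalization imply $U\ge\frac D2\log(2\pi r^2)$ for every $U\in\mathcal V$. So the infimum in (2) is finite.

**Whitening.** Isotropic log-concave vectors have uniformly bounded fourth moments in every direction. By Chebyshev's inequality, $CD^2/\eta^2$ samples suffice for the following event to have probability at least $0.95$. A fresh data point, after empirical centering and whitening, has the form $X'=BX+u$, where
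$$X\text{ is isotropic and log-concave},\qquad\|B-I\|_{\rm op}\le\eta/2,\qquad|u|\le\eta/2.$$
Here the orthogonal factor in the polar decomposition has been absorbed into $X$. Condition on a first half of the sample for which this holds. Then $\|X'-X\|\le\eta\sqrt D$ and $|\mathcal H(X')-\mathcal H(X)|\le\eta D$.

**Approximation.** Let $G_0$ be given by Theorem 3 for $X$, and let $G\in\mathcal N$ be within $\eta\sqrt D$ of it. Note that $\eta/r^2=\varepsilon$. Theorem 3 and (iv) give, for every $U\in\mathcal V$,
$$\mathbb E\,U(X')\le\mathbb E\,U(G(Z))+C\varepsilon D,\qquad\mathbb E\,U(G(Z))\le\mathbb E\,U((1+\varepsilon)X)+C\varepsilon D.\tag{6}$$
By Lemma 3, the potential $U^\circ(x)=V_r(x/(1+\varepsilon))+D\log(1+\varepsilon)$ belongs to $\mathcal V$. Apply the first inequality of (6) to $U_G$, then (2), then the second inequality of (6) to $U^\circ$:
$$\mathbb E\,U_G(X')\le\mathbb E\,V_r(X)+D\log(1+\varepsilon)+C\varepsilon D\le\mathcal H(X')+C\varepsilon D.\tag{7}$$
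The last step uses Lemma 3 and $\sqrt r=\varepsilon$.

**Estimation.** The space of polynomial maps has dimension at most $D(D+1)^k$. Hence $\log|\mathcal N|\le D(D+1)^k\log(5/\eta)$. Every $U\in\mathcal V$ satisfies
$$|U(x)-U(0)|\le r^{-2}(2D+|x|^2),$$
and this envelope has $L^2$ norm at most $CD/r^2$ under the law of $X'$. For the second half of the sample, of size $n'$, symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb E\max_{G\in\mathcal N}\Big|\frac1{n'}\sum_{i=1}^{n'}U_G(X_i')-\mathbb E\,U_G(X')\Big|\le\frac{CD}{r^2}\sqrt{\frac{\log(2|\mathcal N|)}{n'}}.$$
If $n'\ge C\varepsilon^{-10}\log(2|\mathcal N|)$, the maximum is at most $\varepsilon D$ with probability at least $0.95$. Since $k\ge1/\varepsilon$, both sample requirements hold when $n\ge D^{Ck}$. This is the hypothesis of the theorem.

By (1), the selected potential $\hat U$ minimizes the empirical mean of $U_G$. Gibbs' inequality and (7) give
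$$\mathcal H(X')\le\mathbb E\,\hat U(X')\le\mathcal H(X')+C\varepsilon D,$$
where the expectation is over a fresh point. This is the KL bound. The training loss is within $\varepsilon D$ of $\mathbb E\,\hat U(X')$, which gives the entropy bound. Returning to the original coordinates changes neither error. ∎

For the upper bound in Theorem 1, take $\varepsilon=\kappa^{-1}e^{C\sqrt{\log\kappa}}$, with $C$ from the hypothesis of Theorem 4. For large $\kappa$ we have $1/\kappa\le\varepsilon\le\frac12$, and hence $\varepsilon^{-1}e^{C\sqrt{\log(1/\varepsilon)}}\le\kappa$.

### A.4 Proof of Theorem 5

Let $\mathbb B$ be the unit ball and $Q$ the standard Gaussian tail function. Write $|K|$ for volume. Put
$$N=n+1,\qquad a^2=40\log N,\qquad F=\frac D{8a^2},\qquad f(u)=F\,\frac{Q(a/u)}{Q(a)}\quad(0<u\le1),$$
with $f(0)=0$. For $c$ small enough, $D$ is large and $100\le F\le D/100$. In particular $e^{2F-D/8}\le N^{-5}$.

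Let $\Theta$ be a Poisson process with intensity $(F/Q(a))\gamma$, and let $p_K$ be uniform on the convex body
$$K=\{x\in\mathbb B:\langle\theta,x\rangle\le a\text{ for all }\theta\in\Theta\}.$$
For $x\in\mathbb B$ we have $\mathbb P(x\in K)=e^{-f(|x|)}$. Put
$$v=\mathbb E|K|\ge e^{-F}|\mathbb B|,\qquad p_*(x)=v^{-1}e^{-f(|x|)}\mathbf 1_{\mathbb B}(x).$$
The derivative $f'(u)$ is proportional to $u^{-2}e^{-a^2/(2u^2)}$, which is increasing on $(0,1]$. So $p_*$ is log-concave.

**Step 1: indistinguishability.** Call points of $\mathbb B$ *separated* if their pairwise inner products are at most $\frac12$. A separated pair $x,y$ has $|x+y|^2\le3$. The intensity of those $\theta$ that remove both points is ther at most
$$F\,Q(2a/\sqrt3)/Q(a)\le Fe^{-a^2/6}\le N^{-5}.$$
By Bonferroni's inequality, separated points $x_1,\dots,x_j$ satisfy
$$\mathbb P(x_1,\dots,x_j\in K)\le e^{\binom j2N^{-5}}\prod_{i}e^{-f(|x_i|)}.\tag{8}$$

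A uniform point of $\mathbb B$ fails to be separated from a given point with probability at most $e^{-D/8}$. Hence
$$\mathbb E|K|^2/v^2\le e^{N^{-5}}+e^{2F-D/8}\le1+3N^{-5}.$$
Call $K$ *good* if $\big||K|/v-1\big|\le N^{-2}$. By Chebyshev's inequality, $K$ is good with probability at least $1-3/N$. For good $K$ we have $p_K\le2e^F/|\mathbb B|$. So $N$ samples from $p_K$ are separated with probability at least $1-N^{-3}$.

Let $\mathbb P_1=\mathbb E\,p_K^{\otimes N}$ and $\mathbb P_*=p_*^{\otimes N}$. By (8), every event $E$ satisfies
$$\mathbb P_1(E)\le\frac3N+N^{-3}+(1-N^{-2})^{-N}e^{N^{-3}}\,\mathbb P_*(E)\le\mathbb P_*(E)+\frac CN.\tag{9}$$

**Step 2: the entropy gap.** The Mills ratio bound gives $f'\le f'(1)\le F(a^2+1)\le D/4$. Under $p_*$, the variable $w=-\log|x|$ has density proportional to $e^{-Dw-f(e^{-w})}$. The logarithmic derivative of this density is at most $-3D/4$. Since $F-f(|x|)\le Dw/4$, the variable $F-f(|x|)$ is stochastically dominated by an exponential of rate $3$. Thus
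$$\mathbb E_*f(|x|)\ge F-\tfrac13,\qquad\mathbb P_*\big(f(|x|)<F-1\big)\le0.05.\tag{10}$$
For good $K$, it follows that
$$\mathcal H(p_*)-\mathcal H(p_K)=\log(v/|K|)+\mathbb E_*f(|x|)\ge F-1.$$
Suppose an entropy estimator always has error at most $F/100$ with probability $9/10$. Then the event $\{\hat{\mathcal H}<\log v+F/2\}$ has $\mathbb P_*$-probability at most $0.1$ and $\mathbb P_1$-probability at least $0.9(1-3/N)$. This contradicts (9).

**Step 3: KL divergence.** Suppose an estimator $\hat p$, built from $x_1,\dots,x_n$, satisfies $D_{\rm KL}(p_K\|\hat p)\le F/100$ with probability at least $9/10$ for every $K$. Consider
$$E=\{\hat p(x_N)\ge e^{F/2}p_*(x_N)\}\cup\{f(|x_N|)<F-1\}.$$
Markov's inequality and (10) give $\mathbb P_*(E)\le e^{-F/2}+0.05$.

Now let $K$ be good and suppose the estimator succeeds. Then
$$\mathbb E_{p_K}\big(\log(p_K/\hat p)\big)_+\le D_{\rm KL}(p_K\|\hat p)+1\le F/50.$$
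So $\log(p_K/\hat p)(x_N)\le F/4$ with conditional probability at least $0.92$. When this holds and $f(|x_N|)\ge F-1$,
$$\log\frac{\hat p}{p_*}(x_N)\ge f(|x_N|)+\log\frac v{|K|}-\frac F4\ge\frac F2.$$
Thus $E$ occurs whether or not $f(|x_N|)\ge F-1$. It follows that $\mathbb P_1(E)\ge0.9\cdot0.92\,(1-3/N)$, which again contradicts (9).

Both minimax errors per dimension are therefore at least $F/(100D)\ge c/\log n$. ∎
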